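# Robust matroid and covering problems with semidefinite uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider min max robust combinatorial optimization with $n$ items and non-negative costs, when the uncertainty set is compact and is described in an extended space by a strictly feasible linear matrix inequality. This covers polytopes with any number of constraints, ellipsoids and their intersections. For selection, spanning trees, matroid bases and submodular covering problems, we give a randomized algorithm with ratio $n^{1/3+\epsilon}$, up to logarithmic factors in the size of the description and in the covering requirement. For fixed $\epsilon$ it solves polynomially many semidefinite programs of polynomial size. In contrast, polynomially many calls to a separation oracle cannot beat the order $\sqrt n/\log n$. Under the randomized exponential time hypothesis, the exponent $1/3$ cannot be improved, already for selection under extended knapsack uncertainty with slightly more than polynomially many constraints.

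*Keywords:* robust optimization, combinatorial optimization, approximation algorithms, knapsack uncertainty, semidefinite programming

## 1. Introduction

Let $N$ be a set of $n$ items and $\mathcal X\subseteq\{0,1\}^n$ the feasible set of a problem $CO$. We identify subsets of $N$ with their incidence vectors. For a compact convex set $\mathcal U\subset\mathbb R^n_+$ of cost vectors, the robust counterpart is

$$CO(\mathcal U)\qquad \min_{x\in\mathcal X}f(x),\qquad f(x)=\max_{\xi\in\mathcal U}\xi^Tx .$$

In robust linear programming, essentially any set with a linear, conic quadratic or semidefinite description leads to a tractable counterpart [1]. With binary variables, the positive results concern much narrower families, starting with the budgeted set of Bertsimas and Sim [2]. Poss [3] extended their approach to the sets

$$\mathcal U_{ext}=\Big\{h(\eta):\ \sum_{l\in L}a_{jl}\eta_l\le b_j\ (j=1,\dots,s),\ \ 0\le\eta\le\bar\eta\Big\}.\tag{1}$$

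Here all data are non-negative, $h$ is linear, and each $\eta_l$ affects the cost of a single item.

**Theorem 1** ([3])**.** *Problem $CO(\mathcal U_{ext})$ reduces to $O(s^s|L|^s)$ instances of $CO$.*

Poss also shows that the problem becomes $\mathcal{NP}$-hard when $s$ is part of the input. This leaves open how well $CO(\mathcal U)$ can be approximated for a general polytope, and for the other sets that are tractable in the continuous case.

Several special cases are understood. Spanning trees have a polylogarithmic approximation when the scenarios are listed [4]. For disjoint budgets, selection is polynomial, while choosing one item from each of several groups is as hard as set cover [5]. Ratios of order $\sqrt n$, up to logarithms, are known for a class of ellipsoids [6] and for submodular $f$, where they are optimal in the value oracle model [7, 8]. The closest result to ours is the $\tilde O(n^{1/3})$-approximation of Chlamtáč, Makarychev and Vakilian [9] for red-blue set cover with $n$ sets, in which $f$ is a coverage function. They also obtain hardness $n^{1/4-\epsilon}$ from an average-case conjecture. We know of no exponent below $1/2$ for arbitrary polytopes, let alone for semidefinite sets.

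We study the compact sets

$$\mathcal U_{sdp}=\{h(\eta): A(\eta)\succeq0\}\subset\mathbb R^n_+,\tag{2}$$

where $h$ and $A$ are affine, $A(\eta)$ is symmetric of order $M$, and $A(\eta)\succ0$ for some $\eta$. Evaluating $f$ is already a semidefinite program, and we adopt the convention that such programs are solved exactly.

Our nominal problems are the *submodular covering problems*

$$\mathcal X=\{x\subseteq N: g(x)=g(N)\},\tag{3}$$

where $g$ is integer-valued, monotone and submodular, $g(\emptyset)=0$, and $g$ can be evaluated in polynomial time. Set cover is an example. Since $f$ is monotone, rank functions give the bases of any matroid, in particular selection (choose $p$ items out of $n$) and spanning trees.

*Our contributions.* Section 3 approximates (3) under (2) within $O\big(n^{1/3+\epsilon}\log^{1/3}(M+n)\log(1+g(N))\big)$. The algorithm is randomized and solves polynomially many semidefinite programs for fixed $\epsilon$. Section 4 rules out the ratio $n^{1/3-\epsilon}$ under the randomized exponential time hypothesis, for selection and spanning trees under (1) with $s\le n^{(\log\log n)^{O(1)}}$. Section 5 shows that the exponent returns to $1/2$ if the set is only accessible through a separation oracle.

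The main tool is proved in Section 2. We build a candidate dual solution from a Lasserre relaxation [10] by pseudo-calibration, a device from sum-of-squares lower bounds [11, 12]. The difficulty is to prove that this candidate is nearly positive semidefinite. As Lee, Raghavendra and Steurer [13] do, we approximate an arbitrary positive semidefinite matrix function by squares of smooth ones. The degree in their argument is polynomial in the inverse error, which is too large for us. We instead alternate a little noise with the identity $F=F^2+(F-F^2)$, so that the error decreases geometrically. We have not seen this argument elsewhere.

The lower bound uses the random set systems of Dinur and Manurangsi [14], together with a way of counting closed walks that comes from Janzer [15] (see also [16]).

## 2. Positivity after noise

Let $N'\subseteq N$, and let the random set $x\subseteq N'$ contain each $v$ independently with probability $\pi_v\in[\pi,1/2]$, where $\pi>0$. All sets in this section are subsets of $N'$. The functions

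$$\chi_S(x)=\prod_{v\in S}(x_v/\pi_v-1)$$

are orthogonal, with $\mathbb E\chi_S^2\le\pi^{-|S|}$ and $\mathbb E|\chi_S|\le2^{|S|}$.

For functions with values in the symmetric matrices of order at most $m$, put $\langle\Phi,\Psi\rangle=\mathbb E\operatorname{tr}(\Phi(x)\Psi(x))$. We write $\|\cdot\|$ for the Frobenius norm. A *test function* is a function $\Lambda$ with $0\preceq\Lambda(x)\preceq I$ for all $x$.

The noise operator $\mathsf T_\sigma$ averages a function after resampling each coordinate independently with probability $1-\sigma$. It is self-adjoint, it maps test functions to test functions, and $\mathsf T_\sigma\chi_S=\sigma^{|S|}\chi_S$.

Consider symmetric matrices $W_S$, $|S|\le2d$, such that

$$W_S\succeq0\ \text{ for all }S,\qquad (W_{S\cup S'})_{|S|,|S'|\le d}\succeq0,\tag{4}$$

and define

$$X_\rho(x)=\sum_{|S|\le2d}\rho^{|S|}\chi_S(x)W_S .$$

**Proposition 1.** *Suppose that (4) holds, that $\operatorname{tr}W_S\le y_S$, and that $\sum_{|S|=i}y_S^2\le2\kappa^i$ for $i\le2d$. Let $J\ge1$ be an integer, $\sigma=1-1/(2J)$ and $0<\rho\le1$, and suppose that*

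$$\gamma:=30J\rho^2\kappa/\pi\le1/4 .$$

*Then every test function $\Lambda$ satisfies*

$$\langle X_{\rho\sigma^J},\Lambda\rangle\ge-3m\gamma^{d/2}-4^{-J}(2n+1)^{2d}.$$

The proof uses the differences $D_v\Phi(x)=\Phi(x\cup\{v\})-\Phi(x)$ and $D_S=\prod_{v\in S}D_v$. They satisfy

$$\mathbb E[\chi_S\Phi]=\mathbb E[D_S\Phi],\qquad D_S(F^2)=\sum_{S_1\cup S_2=S}D_{S_1}F\;D_{S_2}F.\tag{5}$$

The first identity is checked one coordinate at a time. The second follows by squaring $F(x\cup B)=\sum_{S\subseteq B}D_SF(x)$ and applying Möbius inversion. Put $\Omega=2J/\pi$.

**Lemma 1.** *Let $F=\mathsf T_\sigma\Lambda$ for a test function $\Lambda$, and let $a_S=(\mathbb E\|D_SF\|^2)^{1/2}$. For every set $B$ and every $i\ge0$,*

$$\sum_{|S|=i,\ S\cap B=\emptyset}a_{B\cup S}^2\le4^{|B|}m\,\Omega^i .$$

*Proof.* Let $\hat\Phi(S')$ be the coefficients of a function $\Phi$ in the orthonormal basis obtained by normalizing the $\chi_{S'}$. The operator $D_v$ annihilates the basis functions with $v\notin S'$. In the others, it replaces the factor depending on $x_v$ by a function of $x_v$ with second moment $1/\pi_v$. Hence

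$$\mathbb E\|D_S\Phi\|^2\le\pi^{-|S|}\sum_{S'\supseteq S}\|\hat\Phi(S')\|^2.$$

Since $\binom ji\sigma^{2j}\le(1-\sigma)^{-i}$ for all $j$, every $\Psi$ satisfies

$$\sum_{|S|=i}\mathbb E\|D_S\mathsf T_\sigma\Psi\|^2\le\Omega^i\,\mathbb E\|\Psi\|^2 .$$

Now let $\Psi$ be obtained from $\Lambda$ by applying the noise on the coordinates in $B$, and then $D_B$. Its spectral norm is at most $2^{|B|}$, so $\|\Psi\|^2\le4^{|B|}m$. Applying the noise outside $B$ turns $\Psi$ into $D_BF$. Use the last inequality for each fixed value of the coordinates in $B$, and average. $\square$

**Lemma 2.** *Under the assumptions of Proposition 1, if $F$ is as in Lemma 1 and $0\le\rho'\le\rho$, then $\langle X_{\rho'},F^2\rangle\ge-2m\gamma^{d/2}$.*

*Proof.* By (5),

$$\langle X_{\rho'},F^2\rangle=\sum_{|S_1\cup S_2|\le2d}\rho'^{\,|S_1\cup S_2|}\ \mathbb E\operatorname{tr}\big(D_{S_2}F\;W_{S_1\cup S_2}\,D_{S_1}F\big).$$

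The weight $\rho'^{\,|S_1\cup S_2|}$ is the probability that a random set of density $\rho'$ contains both $S_1$ and $S_2$. The terms with $|S_1|,|S_2|\le d$ therefore add up to an average of values of the quadratic form of the block matrix in (4). Their sum is non-negative.

Each remaining term has $i=|S_1\cup S_2|>d$ and absolute value at most $\rho^iy_{S_1\cup S_2}a_{S_1}a_{S_2}$. Fix $i$. Summing over the pairs whose union has size $i$ gives $\sum y_{S_1\cup S_2}^2\le2(3\kappa)^i$. Grouping the same pairs by $S_1$ and $B=S_1\cap S_2$, and using Lemma 1 twice, gives

$$\sum a_{S_1}^2a_{S_2}^2\le\sum_{j=0}^i\ \sum_{|S_1|=j}a_{S_1}^2\sum_{B\subseteq S_1}4^{|B|}m\Omega^{i-j}\le m^2\Omega^i\sum_{j=0}^i5^j\le2m^2(5\Omega)^i .$$

By Cauchy–Schwarz, these pairs contribute at most $2m(15\rho^2\kappa\Omega)^{i/2}=2m\gamma^{i/2}$ in absolute value. Finally, $\sum_{i>d}\gamma^{i/2}\le\gamma^{d/2}$. $\square$

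*Proof of Proposition 1.* Starting from $\Lambda_0=\Lambda$, define

$$F_j=\mathsf T_\sigma\Lambda_{j-1},\qquad\Lambda_j=4(F_j-F_j^2),\qquad j=1,\dots,J .$$

The map $t\mapsto4t(1-t)$ sends $[0,1]$ to itself, so every $\Lambda_j$ is a test function. Put $b_j=\langle X_{\rho\sigma^{J-j}},\Lambda_j\rangle$. Self-adjointness and Lemma 2 give

$$b_{j-1}=\langle X_{\rho\sigma^{J-j}},F_j\rangle=\langle X_{\rho\sigma^{J-j}},F_j^2\rangle+\tfrac14b_j\ge-2m\gamma^{d/2}+\tfrac14b_j .$$

Thus $b_0\ge-\frac83m\gamma^{d/2}-4^{-J}|b_J|$. Moreover,

$$|b_J|\le\sum_{|S|\le2d}(2\rho)^{|S|}y_S\le\sqrt2\sum_{i\le2d}\binom ni(2\rho\sqrt\kappa)^i\le\sqrt2\,(n+1)^{2d}\le(2n+1)^{2d},$$

where we used $2\rho\sqrt\kappa\le1$ and $d\ge1$. For $d=0$ the claim is immediate from (4). $\square$

## 3. Semidefinite uncertainty

**Theorem 2.** *Fix $0<\epsilon\le1$, and let $\mathcal U_{sdp}$ and $\mathcal X$ be as in (2) and (3). A randomized algorithm finds, with probability at least $1/2$, a solution of $CO(\mathcal U_{sdp})$ whose cost is within a factor*

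$$O\big(n^{1/3+\epsilon}\,\log^{1/3}(M+n)\,\log(1+g(N))\big)$$

*of the optimum. It performs polynomially many arithmetic operations and evaluations of $g$, and solves polynomially many semidefinite programs of polynomial size.*

Logarithms are in base 2. Put $m=M+n+1$ and

$$d=\Big\lceil\frac{2\log(600m^2)}{\epsilon\log n}\Big\rceil,\qquad J=\big\lceil\log_4\big(200m(2n+1)^{2d}\big)\big\rceil,\qquad\lambda=\big(2400\,J\,n^{1+\epsilon}\log n\big)^{1/3}.$$

Then $n^d=m^{O(1/\epsilon)}$ and $J=O(\epsilon^{-1}\log m)$. We assume $n^{-\epsilon}\le10^{-3}$, as smaller instances can be solved by enumeration.

### 3.1. One greedy step

We build the solution greedily, in the manner of Wolsey [17]. Let $Z>0$ be an upper bound on the optimum and $Q$ the set of items chosen so far. Put $g_Q(K)=g(Q\cup K)-g(Q)$, and suppose $p=g_Q(N)>0$.

Add the items of an optimal solution to $Q$ one at a time. Their marginal gains sum to $p$. Hence, for some $k\le n$, at least $k$ of them have gain at least $\mu=p/(kH_n)$, where $H_n$ is the harmonic number. Let $R$ consist of $k$ such items. Submodularity gives $g_Q(R')\ge\mu|R'|$ for all $R'\subseteq R$. Define

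$$r(K)=\min\Big\{k,\ \min_{K'\subseteq K}\big(g_Q(K')/\mu+|K\setminus K'|\big)\Big\}.$$

This is a truncated convolution of a polymatroid rank function with the cardinality. It is therefore monotone and submodular, and can be evaluated by submodular minimization [18]. Its marginal values $r(v\mid K)=r(K\cup\{v\})-r(K)$ are at most 1, and

$$r\le g_Q/\mu,\qquad r(R')=|R'|\ \text{ for }R'\subseteq R,\qquad f(R)\le Z .$$

Call $K$ *efficient* if $r(K)>0$ and $f(K)\le24000\,\lambda Z\,r(K)/k$. An efficient set satisfies

$$f(K)\le24000\,\lambda H_nZ\;g_Q(K)/p.\tag{6}$$

If $k<\lambda$, any single item of $R$ is efficient, and we can try all singletons. We now assume $k\ge\lambda$, and scale the costs so that $Z=1$.

### 3.2. The relaxation

As in [3], we pass to a down-monotone set. Consider the matrix of order $m$

$$\mathcal A(\xi,\eta)=A(\eta)\oplus\operatorname{diag}(h(\eta)-\xi)\oplus(1).$$

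The inequality $\mathcal A\succeq0$ is strictly feasible, and its projection on $\xi$ consists of the vectors dominated by a point of $\mathcal U_{sdp}$. By semidefinite duality there is $W^R\succeq0$ such that

$$\operatorname{tr}\big(\mathcal A(\xi,\eta)W^R\big)=1-\sum_{v\in R}\xi_v\qquad\text{for all }\xi,\eta .$$

The last diagonal entry of $W^R$ absorbs the slack $1-f(R)$.

Let $\mathcal Y$ be the set of vectors $(y_S)_{|S|\le2d+1}$ such that

$$y_\emptyset=1,\qquad\sum_vy_v=k,\qquad0\le y_{S\cup\{v\}}\le y_S,$$

and for which there are matrices $(W_S)_{|S|\le2d}$ satisfying (4) and

$$\operatorname{tr}\big(\mathcal A(\xi,\eta)W_S\big)=y_S-\sum_{v\in N}\xi_v\,y_{S\cup\{v\}}\qquad\text{for all }\xi,\eta.\tag{7}$$

Comparing coefficients turns (7) into linear equations, so $\mathcal Y$ has a semidefinite description of polynomial size. Evaluating (7) at a strictly feasible point bounds the $W_S$, so $\mathcal Y$ is compact.

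The set $\mathcal Y$ contains the point $y^R_S=\mathbf 1[S\subseteq R]$, with $W_S=y^R_SW^R$. For all $S$ and $K$, this point also satisfies

$$\sum_{v\in K}y_{S\cup\{v\}}\le r(K)\,y_S,\tag{8}$$

$$r(K)+\sum_{v\in N}r(v\mid K)\,y_v\ge k.\tag{9}$$

Given $y\in\mathcal Y$, Algorithm 1 looks for an efficient set or a violated inequality. It uses the notation of Section 2 with

$$N'=\{v:y_v\ge k/(4n)\},\qquad\pi_v=y_v/2,\qquad\pi=k/(8n),\qquad\rho=1/\lambda .$$

Put $\theta=n^{-d-2}$ and $\bar\rho=\rho\sigma^J$, so that $\bar\rho\ge\rho/2$. For $|B|\le1$, define

$$z_B(x)=\sum_{S\subseteq N',\ |S|\le2d}\bar\rho^{\,|S|}\chi_S(x)\,y_{S\cup B}.$$

> **Algorithm 1: one round, given $y\in\mathcal Y$**
>
> 1. For each $S$ with $|S|\le2d$ and $y_S\ge\theta$, and each $\tau\in\{1,\frac12,\dots,2^{-\lceil\log n\rceil}\}$, let $K=\{v:y_{S\cup\{v\}}\ge\tau y_S\}$. If $K$ is efficient, **return** it. If (8) is violated by at least $\theta$, **return** that inequality.
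> 2. Sample $x\subseteq N'$. If (9) with $K=x$ is violated by at least $k/4$, **return** that inequality.
> 3. Let $K(x)=\{v\in x:z_{\{v\}}(x)\ge1/(4\lambda)\}$. If it is efficient, **return** it.

### 3.3. Analysis

Put $\kappa=10(k/\lambda)\log n$. The parameter of Proposition 1 is then $\gamma=2400Jn\log n/\lambda^3=n^{-\epsilon}$. In the next three lemmas we assume that step 1 returns nothing.

**Lemma 3.** *If $B=\emptyset$, or $B=\{v\}$ with $v\in N'$, then for $i\le2d$,*

$$\sum_{|S|=i,\ S\cap B=\emptyset}y_{S\cup B}^2\le2\kappa^iy_B^2 .$$

*Proof.* Let $|S|\le2d$ and $y_S\ge\theta$, and put $t_v=y_{S\cup\{v\}}/y_S$. From (7) and $W_S\succeq0$ we get $f(t)\le1$. The set $K$ with threshold $\tau$ therefore has $f(K)\le1/\tau$. It is not efficient, so $r(K)\le k/(\lambda\tau)$. Since (8) was not returned,

$$\sum_{v\in K}t_v\le r(K)+1\le2k/(\lambda\tau).$$

Hence the items with $\tau\le t_v<2\tau$ contribute at most $4k/\lambda$ to $\sum_vt_v^2$. Those below the last threshold contribute at most $1/n$. It follows that $\sum_vt_v^2\le\kappa$.

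Including the case $y_S<\theta$, every $S$ with $|S|\le2d$ satisfies $\sum_vy^2_{S\cup\{v\}}\le\kappa y_S^2+n\theta^2$. If $q_i$ is the sum in the statement, then $q_{i+1}\le\kappa q_i+n^{i+1}\theta^2$. Therefore $q_i\le\kappa^i(y_B^2+2n^{2d}\theta^2)$. Finally, $2n^{2d}\theta^2=2n^{-4}\le y_B^2$. $\square$

By orthogonality, Lemma 3 gives, for the same sets $B$ and any $i\le2d$,

$$\operatorname{Var}\Big(\sum_{S\subseteq N'\setminus B,\ |S|\le i}\bar\rho^{\,|S|}\chi_S\,y_{S\cup B}\Big)\le2y_B^2\sum_{j\ge1}(\rho^2\kappa/\pi)^j\le4\gamma y_B^2.\tag{10}$$

The mean of this sum is $y_B$.

**Lemma 4.** *With probability at least $0.98$, $f(K(x))\le1200\lambda$.*

*Proof.* For each $x$, take a worst scenario for $K(x)$ and set its coordinates outside $K(x)$ to zero. This gives $\xi(x)\ge0$ and $\eta(x)$ with

$$\mathcal A_x:=\mathcal A(\xi(x),\eta(x))\succeq0,\qquad\sum_v\xi_v(x)=f(K(x)).$$

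Write $\mathbb E\mathcal A_x=CC^T$ with $C$ of full column rank. The range of each $\mathcal A_x$ lies in that of $C$. Thus $\mathcal A_x=C\Lambda(x)C^T$ with $\Lambda(x)\succeq0$ and $\mathbb E\Lambda=I$.

The matrices $W'_S=C^TW_SC$ satisfy (4). Averaging (7) over $x$ gives $\operatorname{tr}W'_S\le y_S$. Together with Lemma 3, this verifies the assumptions of Proposition 1 for $(W'_S)_{S\subseteq N'}$. By the choice of $d$ and $J$, its error term is at most $1/(100m)$.

The event $G=\{\operatorname{tr}\Lambda(x)\le100m\}$ has probability at least $0.99$, and $\mathbf 1_G\Lambda/(100m)$ is a test function. Proposition 1 and (7) yield

$$-1\le\mathbb E\big[\mathbf 1_G\operatorname{tr}(X_{\bar\rho}\Lambda)\big]=\mathbb E\Big[\mathbf 1_G\Big(z_\emptyset(x)-\sum_v\xi_v(x)z_{\{v\}}(x)\Big)\Big]\le\mathbb E|z_\emptyset|-\frac{\mathbb E[\mathbf 1_Gf(K(x))]}{4\lambda}.$$

By (10), $\mathbb E|z_\emptyset|\le2$. Hence $\mathbb E[\mathbf 1_Gf(K(x))]\le12\lambda$, and Markov's inequality concludes. $\square$

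**Lemma 5.** *With probability at least $1/20$, step 2 or step 3 returns something.*

*Proof.* We may assume that step 2 returns an inequality with probability at most $1/9$. The left side of (9) with $K=x$ then has expectation at least $2k/3$. The items outside $N'$ contribute at most $k/4$ to it. For the others, independence and submodularity give

$$\sum_{v\in N'}\pi_v\,\mathbb E\,r(v\mid x)\le\mathbb E\sum_{v\in x}r(v\mid x\setminus\{v\})\le\mathbb E\,r(x).$$

Thus $3\,\mathbb E\,r(x)+k/4\ge2k/3$, that is, $\mathbb E\,r(x)\ge5k/36$.

For $v\in N'$ write $z_{\{v\}}=u+\bar\rho\chi_{\{v\}}u'$, where $u$ and $u'$ are the sums in (10) for $B=\{v\}$, with $i=2d$ and $i=2d-1$ respectively. They do not depend on $x_v$. By Chebyshev's inequality, $u\ge0$ and $u'\ge y_v/2$ except with probability $20\gamma$. If these inequalities hold and $x_v=1$, then $\chi_{\{v\}}\ge1/y_v$ and $z_{\{v\}}\ge\bar\rho/2\ge1/(4\lambda)$. Consequently

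$$\mathbb E|x\setminus K(x)|\le20\gamma\sum_v\pi_v\le k/100 .$$

It follows that $\mathbb E\,r(K(x))\ge0.12k$. Since $r\le k$, we have $r(K(x))\ge k/20$ with probability at least $0.07$. By Lemma 4, $K(x)$ is efficient with probability at least $0.05$. $\square$

*Proof of Theorem 2.* Start from any $y\in\mathcal Y$ and repeat Algorithm 1. When it returns an inequality, replace $y$ by the nearest point of $\mathcal Y$ satisfying that inequality. Finding this point is a semidefinite program.

The inequality is violated by at least $\theta$, its coefficient vector has norm at most $2n$, and $y^R$ satisfies it. The squared distance from $y$ to $y^R$ therefore drops by at least $(\theta/2n)^2$. That squared distance is initially at most $(n+1)^{2d+1}$, so only $n^{O(d)}$ inequalities can be returned. By Lemma 5, an efficient set is found within $n^{O(d)}$ rounds, except with probability $2^{-n}$.

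We run this procedure for every $k$, abandoning a value when the round limit is reached or a program is infeasible. Any efficient set satisfies (6), whichever $k$ produced it. We add the set to $Q$ and repeat, at most $n$ times. The ratios $g_Q(K)/p$ of the successive steps sum to at most $H_{g(N)}$. Since $f$ is subadditive, the final cost is at most $24000\,\lambda H_nH_{g(N)}Z$.

It remains to choose $Z$. If the optimum is zero, the items with $f(\{v\})=0$ form an optimal solution. Otherwise, one of the numbers $2^if(\{v\})$ with $v\in N$ and $0\le i\le\lceil\log n\rceil$ lies between the optimum and twice the optimum. We try them all and keep the best solution. $\square$

## 4. Extended knapsack uncertainty

The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no randomized algorithm decides 3-SAT in time $2^{c\nu}$, where $\nu$ is the number of variables.

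**Theorem 3.** *Assume rETH and let $\epsilon>0$. No randomized polynomial-time algorithm approximates $CO(\mathcal U_{ext})$ within $n^{1/3-\epsilon}$ for selection or for spanning trees. This holds even if all data in (1) are 0 or 1, $|L|=O(n)$ and $s\le n^{(\log\log n)^{O(1)}}$, with constants depending on $\epsilon$.*

On these instances the logarithmic factors in Theorem 2 are $n^{o(1)}$, so the two exponents match.

We use the following consequence of the sparsification lemma [19] and Dinur's quasi-linear PCP [20], which is also the starting point of [14]. Consider 3-CNF formulas with $\nu$ variables, each occurring in at least one and at most $\Delta$ clauses. Under rETH there are constants $\delta,\Delta,c_0>0$ such that no randomized algorithm with running time $2^{O(\nu/\log^{c_0}\nu)}$ distinguishes satisfiable formulas from those in which every assignment violates a fraction at least $\delta$ of the clauses.

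### 4.1. The construction

We may assume that $\epsilon$ is small. Put $\beta=\epsilon/2$ and $j=\lceil2/\beta\rceil$, and fix an even $t\ge4/\beta$. Let

$$\alpha=\log^{-c_0}\nu,\qquad t_1=\Big\lceil\alpha^{-3}\ln\frac4\delta\Big\rceil,\qquad\zeta=\frac{\delta}{12\Delta t_1^2},\qquad t_2=\Big\lceil\alpha^{-2jt}\ln\frac2\zeta\Big\rceil .$$

Let $V=2^{\lfloor\nu/\log^{c_1}\nu\rfloor}$ for a sufficiently large constant $c_1$. Then $\nu$, $t_1$ and $t_2$ are all $V^{o(1)}$.

*Views and labels.* There are $V$ *views*. The domain $\mathcal D_c$ of view $c$ contains each variable independently with probability $\alpha$. A *label* of $c$ is an assignment of $\mathcal D_c$ that satisfies every clause contained in $\mathcal D_c$. Labels of different views are regarded as different.

*Rows and items.* There are $V^2$ *rows*. Each row $e$ is an independent uniform set of $2j$ views. It has a domain $\mathcal D_e=\bigcap_{c\in e}\mathcal D_c$ and an independent uniform function $\varphi_e:\{0,1\}^{\mathcal D_e}\to\{1,\dots,V\}$. For a label $a$ of a view in $e$, we write $\varphi_e(a)$ for the value at the restriction of $a$. The items are the $n=V^3$ pairs $(e,w)$ with $1\le w\le V$.

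*Uncertainty.* There is a coordinate $\eta_{e,w,c}\in[0,1]$ for each item $(e,w)$ and each $c\in e$. The cost of the item is $\sum_{c\in e}\eta_{e,w,c}$. Each label $a$ of each view $c$ gives the knapsack constraint

$$\sum_{e\ni c}\eta_{e,\varphi_e(a),c}\le1.\tag{11}$$

*Nominal problem.* For selection, we choose any $V^2$ items. For spanning trees, we place the rows in series and make the items of a row parallel edges.

If the formula has a satisfying assignment, choose in each row the item given by that assignment. Summing the $V$ constraints (11) of its restrictions shows that this solution costs at most $V$.

### 4.2. Analysis

With probability $1-o(1)$, the following properties hold.

- **(a)** Every $|\mathcal D_c|$ is at most $2\alpha\nu$.
- **(b)** For any $t_1$ distinct views, all but a fraction $\delta/2$ of the clauses are contained in the domain of one of them.
- **(c)** For any $t_2$ disjoint families of at most $2jt$ views each, all but $\zeta\nu$ variables belong to all the domains of some family.
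- **(d)** Any two views lie together in at most $\log V$ rows.
- **(e)** For any set of at most $V^{1-\beta}$ views, at most $V/8$ rows contain $j$ or more of them.

Property (a) is a Chernoff bound. For a fixed choice of views in (b) or (c), the expected number of exceptions is at most half of the stated bound. By the bounded differences inequality, the failure probability is $\exp(-\Omega(\zeta^2\nu))$. There are $V^{O(t_1+t_2)}$ choices, so a union bound applies when $c_1$ is large.

In (d), the number of common rows is binomial with bounded mean, and exceeds $\log V$ with probability $V^{-\omega(1)}$. In (e), a row meets a fixed set in $j$ views with probability at most $4^jV^{-2}$. This happens for $V/8$ rows with probability at most $(8\mathrm e\,4^j/V)^{V/8}=o(2^{-V})$.

The next lemma turns local agreement between labels into an assignment.

**Lemma 6.** *Assume (b) and (c), with $\nu$ large. Consider a non-empty multigraph without isolated vertices, whose vertices are at most $V^2$ labels. Each edge carries a row $e$ and joins labels of two distinct views of $e$ that coincide on $\mathcal D_e$. Suppose that, for each vertex $a$ and each view $c$ other than that of $a$, at most a fraction $V^{-2\beta}$ of the edges at $a$ carry a row containing $c$. Then some assignment violates a fraction less than $\delta$ of the clauses.*

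*Proof.* Let $P$ be the transition matrix of the simple random walk. Draw a closed walk $a_0,a_1,\dots,a_{2t}=a_0$, including its edges, with probability proportional to $\prod_{i<2t}1/\deg(a_i)$. The normalizing constant is $\operatorname{tr}P^{2t}\ge1$, and the law is invariant under rotation and reversal.

Say that a step *collides* if its row shares a view, other than the view of its starting vertex, with the row of one of the $t$ preceding steps.

*Collisions are rare.* Put $\phi=P^{t-1}(a_1,a_t)/P^t(a_0,a_t)$. Given the second half of the walk, each possible first edge has probability $\phi/\deg(a_0)$. The second half involves at most $2jt$ views. Thus the probability that the first step collides and $\phi\le V^\beta$ is at most $2jtV^{-\beta}$.

By reversibility, $P^t(a_t,a_0)/P^t(a_0,a_t)=\deg(a_0)/\deg(a_t)$. Therefore

$$\operatorname{tr}(P^{2t})\,\mathbb E\phi=\sum_{a_0,a_1,a_t}P(a_0,a_1)P^{t-1}(a_1,a_t)^2\frac{\deg(a_0)}{\deg(a_t)}=\sum_{a_1,a_t}P^{t-1}(a_1,a_t)^2\frac{\deg(a_1)}{\deg(a_t)}=\operatorname{tr}P^{2t-2}.$$

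Hölder's inequality on the at most $V^2$ real eigenvalues gives $\mathbb E\phi\le V^{2/t}\le V^{\beta/2}$. So $\phi>V^\beta$ has probability at most $V^{-\beta/2}$. Call the walk *clean* if no step collides in either direction. By symmetry, it is clean with probability $1-O(V^{-\beta/2})$.

*Structure of clean walks.* Suppose that the rows of two steps of a clean walk share a view $c$. Travel from one step to the other along the shorter way. The later step does not collide, so it starts at a label of $c$. The step just before it then contains $c$ and starts at a label of another view. That step would collide unless it is the earlier of our two steps.

Hence two steps share a view only if they are consecutive and it is the view of their common vertex. In particular, opposite vertices have distinct views, and the two halves between them share no other view.

*Opposite vertices nearly agree.* Given $(a_0,a_t)=(a,b)$, the first half and the reversed second half are independent walks from $a$ to $b$ with the same law. We call them bridges. Call $(a,b)$ *fine* if two independent bridges form a clean walk with probability at least $1-V^{-\beta/4}$. By Markov's inequality, $(a_0,a_t)$ is fine with probability $1-O(V^{-\beta/4})$.

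For a fine pair, $t_2$ independent bridges are pairwise clean with positive probability. Their sets of views are then disjoint, apart from the views of $a$ and $b$. A variable that belongs to all the domains along a bridge has the same value in $a$ and $b$. By (c), the labels $a$ and $b$ disagree on at most $\zeta\nu$ common variables.

*An assignment.* With probability $1-O(V^{-\beta/4})$, the closed walk is clean and the opposite pair $(a_{t/2},a_{3t/2})$ is fine. Fix $(a_0,a_t)$ so that this holds conditionally, and draw $t_1$ independent bridges. With positive probability, their midpoints have distinct views and disagree pairwise on at most $\zeta\nu$ variables.

Give each variable its value in the first midpoint that assigns it, and any value if none does. At most $t_1^2\zeta\nu$ variables are disputed. A clause is satisfied if it lies in the domain of a midpoint and contains no disputed variable. There are at least $\nu/3$ clauses, so by (b) the violated fraction is at most $\delta/2+3\Delta t_1^2\zeta=3\delta/4$. $\square$

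A family $\mathcal Z$ of labels *covers* the item $(e,w)$ if every view of $e$ has a label $a\in\mathcal Z$ with $\varphi_e(a)=w$.

**Lemma 7.** *Suppose that every assignment violates a fraction at least $\delta$ of the clauses. With probability $1-o(1)$, no family of at most $V^{2-3\beta}$ labels covers more than $V^2/2$ items.*

*Proof.* Given $\mathcal Z$, call a view *light* if it has at most $V^{1-2\beta}$ labels in $\mathcal Z$. The *pool* of row $e$ consists of the restrictions to $\mathcal D_e$ of the labels in $\mathcal Z$ of its light views. It has at most $2jV^{1-2\beta}$ elements. Call $(e,w)$ *accidental* if $\varphi_e$ maps $j$ distinct elements of the pool to $w$.

Fix the views, the rows and $\mathcal Z$, and put $q=V^2/8$. Any $q$ given items are all accidental with probability at most

$$\big((2jV^{1-2\beta})^jV^{-j}\big)^q\le V^{-3q},$$

because different items of one row need disjoint witnesses. There are at most $(8\mathrm eV)^q$ choices of the items, and $2^{o(V^2)}$ choices of $\mathcal Z$. So with probability $1-o(1)$, every $\mathcal Z$ has fewer than $V^2/8$ accidental items.

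Assume this and (a)–(e), and suppose that $\mathcal Z$ covers more than $V^2/2$ items. At most $V^{1-\beta}$ views are not light. By (e), the rows with fewer than $j$ light views contain at most $V^2/8$ items. At least $V^2/4$ covered items therefore lie in other rows and are not accidental.

For each such item, two of the labels covering it belong to distinct views and coincide on $\mathcal D_e$. Join them by an edge carrying $e$. The resulting multigraph has a subgraph of minimum degree at least $V^{3\beta}/4$. A label determines $w$ in each row, so it meets at most one edge per row. By (d), at most $\log V$ of its edges involve any given other view. Lemma 6 applies to the subgraph and gives a contradiction. $\square$

*Proof of Theorem 3.* Assume the hypothesis and the conclusion of Lemma 7, and let $x$ be any set of $V^2$ items. By linear programming duality, $f(x)$ is the fractional covering number of the $2jV^2$ triples $(e,w,c)$ with $(e,w)\in x$ and $c\in e$. The available sets are the supports of the constraints (11) and the singletons.

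There is an integral cover with $O(f(x)\log V)$ sets [21]. If $f(x)\le V^{2-4\beta}$, it has at most $V^{2-3\beta}$ sets. Its labels then cover at least $V^2-V^{2-3\beta}$ items, which contradicts Lemma 7.

The optimum is thus at most $V$ for satisfiable formulas. In the other case it exceeds $V^{2-4\beta}$ with probability $1-o(1)$. The ratio $V^{1-4\beta}$ is larger than $n^{1/3-\epsilon}$.

By (a), $s\le V2^{2\alpha\nu}$, and the instance is built in time $2^{O(\alpha\nu)}$. A polynomial-time approximation within $n^{1/3-\epsilon}$ would separate the two cases in time $2^{O(\alpha\nu)}$, contradicting rETH. Finally, $|L|=2jn$ and $\log s=O(\nu)\le(\log n)(\log\log n)^{O(1)}$. $\square$

## 5. Uncertainty sets given by an oracle

The ratio $\sqrt n$ requires no structure. Ignoring the items whose cost is always zero, let $\xi^*$ maximize $\sum_v\ln\xi_v$ over $\mathcal U$. Optimality gives $\sum_v\xi_v/\xi_v^*\le n$ on $\mathcal U$. By Cauchy–Schwarz,

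$$f(x)^2\le n\,(\xi^{*T}x)\max_{v\in x}f(\{v\}).$$

It suffices to guess the last factor for an optimal solution, delete the items that exceed it, and solve $CO$ with costs $\xi^*$.

The next result adapts a construction of Svitkina and Fleischer [8]. It shows that an algorithm with the guarantee of Theorem 2 has to read the description of the set.

**Proposition 2.** *An algorithm for robust selection that accesses $\mathcal U$ only through polynomially many calls to a separation oracle has ratio $\Omega(\sqrt n/\log n)$. This holds for randomized algorithms, and for sets with two knapsack constraints.*

*Proof.* Split $n=q^2$ items into $q$ groups of size $q$, and ask for any $q$ items. Let $R$ contain one uniformly random item from each group, and let

$$\mathcal U=\Big\{\xi\in[0,1]^n:\ \sum_v\xi_v\le q,\ \ \sum_{v\in R}\xi_v\le\ln n\Big\}.$$

The optimum is at most $\ln n$. The oracle reports the last constraint only when all others hold. For such a query, $\sum_{v\in R}\xi_v$ is a sum of independent variables in $[0,1]$ with total mean at most 1. It exceeds $\ln n$ with probability $n^{-\omega(1)}$.

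With probability $1-o(1)$, the algorithm therefore returns the same $x$ as it would without the last constraint. That $x$ is independent of $R$, so $\mathbb E|x\cap R|=1$. Hence $f(x)\ge|x\setminus R|\ge q/2$ with probability $1-o(1)$. $\square$

## 6. Conclusion

For matroid and submodular covering problems with non-negative costs, a strictly feasible semidefinite description of the uncertainty set lowers the approximation exponent from $1/2$ to $1/3+\epsilon$. The size of the description enters the ratio only through its logarithm. Under rETH, extended knapsack sets already prevent any exponent below $1/3$, so the much larger class of semidefinite sets is no harder in this sense.

Two limitations remain. The upper bound counts exact solutions of semidefinite programs, and we have not analysed its bit complexity. The lower bound uses slightly more than polynomially many constraints in $n$. It leaves open whether a smaller exponent is possible when $s\le n^D$, with a running time whose degree may grow with $D$.
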